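\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\def\bA{\mathbf{A}} \def\bG{\mathbf{G}} \def\bP{\mathbf{P}}
\def\bp{\mathbf{p}} \def\be{\mathbf{e}} \def\bv{\mathbf{v}}
\def\one{\mathbf{1}} \def\EE{\mathbb{E}} \def\PP{\mathbb{P}}
\def\sX{\mathsf{X}} \def\sC{\mathsf{C}} \def\cF{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Exact Localization Exponent of Decentralized Noisy 20 Questions in Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that communicate in random pairs search for a target in the unit interval by bisecting their beliefs, receiving noisy answers, and averaging. Earlier work on this scheme asserts convergence in probability and gives no rate for the error. We determine the rate. On every network that is connected on average, each informative agent can locate almost every target with error $e^{-\lambda t+o(t)}$, where $\lambda$ is the top Lyapunov exponent of an explicit product of i.i.d.\ matrices. No estimator does better, even if it sees all queries and answers. When the update step is below a threshold, the beliefs themselves converge exponentially fast for every target, and their medians attain $\lambda$. Some such restriction is necessary: we construct a network on which the previously asserted consensus fails. Finally, equal-weight averaging is never more than twice as fast as the best agent alone, whereas for unreliable agents a rescaled update attains the centralized capacity bound to first order.
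\end{abstract}

\section{Introduction}
Suppose that several agents wish to find a point $X^*\in[0,1]$ without a fusion center. Each holds a density describing its belief about $X^*$. At every step a random agent asks whether the target lies to the left of its median, updates its belief with the noisy answer, and averages the result with the belief of a random neighbor.

This algorithm is due to Tsiligkaridis \cite{T}. The two theorems of that paper assert that the beliefs reach consensus and that they concentrate at $X^*$, both in probability. They do not say how fast the error decays, so the benefit of collaboration could only be assessed by simulation.

We prove the following results.
\begin{enumerate}
\item For the algorithm of \cite{T}, with arbitrary weights and error probabilities, the best possible error exponent is a Lyapunov exponent $\lambda>0$. Every informative agent attains it from its own queries and answers (Theorem \ref{thm:exact}).
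\item If the update step is small, the beliefs converge almost surely and exponentially, with a finite-time bound for every target. For almost every target, the error of each median is determined up to a polynomial factor (Theorem \ref{thm:beliefs}). A scalar gain makes the step small on any network.
\item For unreliable agents, a suitable gain brings $\lambda$ to within a factor $1-o(1)$ of the centralized optimum. With $M$ identical agents and equal weights, this improves on the exponent of the original algorithm by a factor of about $M/2$ (Theorem \ref{thm:value}).
\item Without a restriction on the parameters, the beliefs need not converge at all. In particular, Theorem 1 of \cite{T} is false as stated (Theorem \ref{thm:counter}).
\end{enumerate}

\subsection{Prior Work}
Probabilistic bisection originates with Horstein \cite{H}, and Burnashev and Zigangirov \cite{BZ} analyzed a discretized version through posterior odds. For one agent, Shayevitz and Feder \cite{SF} proved that it achieves capacity. Their state variable, the distribution function evaluated at the target, is also ours. Geometric convergence for one agent was proved by Waeber et al.\ \cite{WFH} and Wang et al.\ \cite{WCX}. Entropy-optimal policies are given in \cite{JFS}, and in \cite{TSH14} for several agents under central control. In these works the belief is a true posterior, a property that averaging destroys.

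The synchronous decentralized algorithm appears in \cite{TSH15}. A key lemma of that paper was later corrected in \cite{CTH}, and we make no claim about the synchronous algorithm. Our comparisons with \cite{T} refer to its arXiv version. Its Lemma 1 treats each answer as a fair coin given the past, which is not justified when the belief is not the posterior. We therefore use none of its convergence results.

The closest rate results concern geometric averaging on a fixed graph. A lower bound on the growth of the density at the target is proved in \cite{TT}, which leaves the rate of the estimation error to future work. Error bounds for finitely many hypotheses, in terms of the information actually collected, are proved in \cite{T26}. That paper lists continuous targets and time-varying graphs among the cases it does not cover.

Lyapunov exponents are known to govern arithmetic averaging when there are finitely many hypotheses and the observations are i.i.d.\ \cite{JMT,KITS}. The difficulty here is to pass from the density at one point to a distance, under adaptive queries. For this we adapt the counting of monotonicity intervals of Misiurewicz and Szlenk \cite{MS}, with a multiplicity bound of the kind used for piecewise affine maps \cite{KR}. Scaling local evidence by the network size is a known device for geometric averaging \cite{BKMS}.

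\section{Notation}
The agents are $\mathcal N=\{1,\dots,M\}$, with $M\ge2$. At step $t$ the ordered pair $(i_t,j_t)$ equals $(i,j)$ with probability $q_iP_{i,j}$, where $P_{i,i}=0$. Agent $i$ has averaging weight $\alpha_i$ and error probability $\epsilon_i$, and we put $\theta_i=1-2\epsilon_i$. The noise $N_t\in\{-1,1\}$ equals $-1$ with probability $\epsilon_{i_t}$, given the pair. The triples $\omega_t=(i_t,j_t,N_t)$ are i.i.d., and $\cF_t$ is generated by $\omega_0,\dots,\omega_{t-1}$. The target is fixed unless we say otherwise. A random target is independent of $\omega=(\omega_t)_{t\ge0}$, and ``almost every target'' refers to Lebesgue measure.

Agent $i$ has belief $p_{i,t}$, with distribution function $F_{i,t}$, median $\hat X_{i,t}$ and mean $\check X_{i,t}$. The priors $p_{i,0}$ are positive everywhere. The vectors $\bp_t(x)$ and $\bP_t(B)$ list the agents' densities at $x$ and masses on $B$. Let $s_t(x)=1$ if $x\le\hat X_{i_t,t}$, and $s_t(x)=-1$ otherwise. The answer at step $t$ is
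\[
\xi_t=N_t\,s_t(X^*).
\]
The \emph{transcript} at time $t$ is $(i_k,j_k,\xi_k)_{k<t}$. It determines all beliefs up to time $t$.

Logarithms are natural, $I(\cdot)$ is an indicator, and $\mu(u)=\min\{u,1-u\}$. For a positive vector $W$, let $\varrho(W)=1-\min W/\max W$. Inequalities between vectors or matrices are entrywise. We set
\begin{equation}\label{eq:phi}
\phi_i(u)=\EE[\log(1+uN_t)\mid i_t=i],\qquad\text{so that}\qquad \phi_i'(u)=\frac{\theta_i-u}{1-u^2}.
\end{equation}
The capacity of the channel of agent $i$ is $\sC_i=\phi_i(\theta_i)=\theta_i^2/2+\theta_i^4/12+\cdots\ge\theta_i^2/2$.

\section{Asynchronous Decentralized 20 Questions with a Gain}
Algorithm \ref{alg} has one extra parameter, a gain $h>0$. For $h=1$ it is exactly the algorithm of \cite{T}, because the Bayes factor for a query at the median is $1+\theta_i\xi_ts_t(x)$. Every gain preserves total mass.

\begin{algorithm}
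\caption{Asynchronous bisection search with gain $h$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\STATE Draw $(i,j)=(i_t,j_t)$. Agent $i$ queries $\hat X_{i,t}$ and receives $\xi_t$.
\STATE Set $p_{i,t+1}=p_{j,t+1}=\alpha_i(1+h\theta_i\xi_ts_t)\,p_{i,t}+(1-\alpha_i)\,p_{j,t}$. The other agents keep their beliefs.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\eta_i=h\alpha_i\theta_i$ and $\eta=\max_i\eta_i$. Let $\bA_t$ be the identity matrix with rows $i=i_t$ and $j=j_t$ both replaced by $\alpha_i\be_i^T+(1-\alpha_i)\be_j^T$. At the target, the update reads $\bp_{t+1}(X^*)=\bG_t\bp_t(X^*)$, where
\[
\bG_t=\bA_t+\eta_iN_t(\be_i+\be_j)\be_i^T .
\]
These matrices are i.i.d.\ and depend neither on the queries nor on the target. Put $\Pi_t=\bG_{t-1}\cdots\bG_0$, $S_t=\min(\Pi_t\one)$ and $S_t^+=\max(\Pi_t\one)=\|\Pi_t\|_\infty$. By the Furstenberg--Kesten theorem \cite{FK}, the limit
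\[
\lambda=\lim_{t\to\infty}t^{-1}\log S_t^+
\]
exists and is constant almost surely. The vector $U_t=\bP_t([0,X^*])$ satisfies
\begin{equation}\label{eq:U}
U_{t+1}=\bA_tU_t+\eta_i\xi_t\mu(U_{i,t})(\be_i+\be_j)
=\bG_tU_t-\eta_iN_tI(U_{i,t}>\tfrac12)(\be_i+\be_j).
\end{equation}

Besides the median, we use a \emph{dyadic estimate} $X^\sharp_{i,t}$, which an agent computes from its own record. For an interval $J$, let $n(J)$ be the number of queries that agent $i$ placed in $J$ before time $t$, and let $\Sigma(J)$ be the sum of their answers. The score of $J$ is
\[
D(J)=\theta_i\,n(J)-|\Sigma(J)|.
\]
Starting from $[0,1]$, pass repeatedly to the half with the larger score, choosing the left half in a tie. The limit point is $X^\sharp_{i,t}$. The idea is that the answers in $J$ cancel only if $J$ contains queries on both sides of the target.

\section{Convergence Rate of the Asynchronous Algorithm}

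\subsection{Assumptions}
Assumptions \ref{as:1}--\ref{as:3} are in force throughout. The first two are those of \cite{T}, with the positivity of the $q_i$ made explicit.

\begin{assumption}[Channels]\label{as:1}
Each $\epsilon_i$ lies in $(0,1/2]$, and the set of informative agents $\mathcal I_1=\{i:\epsilon_i<1/2\}$ is nonempty.
\end{assumption}
\begin{assumption}[Connectivity on average]\label{as:2}
We have $q_i>0$ and $0<\alpha_i\le1$ for all $i$, and $\bA=\EE\bA_t$ is irreducible.
\end{assumption}
\begin{assumption}[Gain]\label{as:3}
Either $h\le1$, or else all $\alpha_i=1/2$, $h\le M$ and $h\max_i\theta_i\le1/2$.
\end{assumption}
The next assumption is used only where it is named.
\begin{assumption}[Bounded priors]\label{as:4}
There are constants with $0<\underline p\le p_{i,0}(x)\le\overline p<\infty$ for all $i$ and $x$.
\end{assumption}
We do not assume connectivity over all time windows of a fixed length, as Theorem 2 of \cite{T} does. For $M\ge3$ that event has probability zero, since a single pair is chosen arbitrarily many times in a row.

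Let $\bv$ be the stationary probability vector of $\bA$. Fix $\beta\in(0,1/4]$ such that all $\epsilon_i$ and $q_i$ are at least $\beta$ and the directed graph $\{(k,l):\bA_{k,l}\ge2\beta\}$ is strongly connected. Then $h\theta_i\le1-2\beta$, and so
\begin{equation}\label{eq:sand}
2\beta\bA_t\le\bG_t\le2\bA_t .
\end{equation}
Positive constants $c,C$ depend only on $(M,\beta)$. Primed constants may depend on all parameters of the algorithm, and on $\underline p,\overline p$ when Assumption \ref{as:4} is used. Their values may change from line to line.

\subsection{Analysis}
Call the steps $t,\dots,t+M-1$ an \emph{$r$-sweep} if every entry in column $r$ of $\bA_{t+M-1}\cdots\bA_t$ is at least $\beta^M$.

\begin{proposition}[Sweeps]\label{prop}
For each $r\in\mathcal N$, an $r$-sweep has probability at least $\beta^M$, and $v_r\ge\beta^{2M}$.
\end{proposition}
\begin{proof}
Starting from $\{r\}$, add the agents one at a time along edges $(k,l)$ with $\bA_{k,l}\ge2\beta$, where $k$ is new and $l$ is old. Require the $(k,l)$ entry of the corresponding matrix to be at least $\beta$, which has probability at least $\beta$. Then $k$ and $l$ form the active pair, and both of their rows give weight at least $\beta$ to $l$. After $M-1$ steps the whole column is at least $\beta^{M-1}$, and the last step preserves this. Finally, $\bv^T=\bv^T\bA^M$.
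\end{proof}

\begin{lemma}\label{lem:dis}
Let $W_t$ be positive adapted vectors, and let $\zeta_t\ge0$ be random variables. Suppose that at each step either $\zeta_t\ge1$, or $\|W_{t+1}-\tilde\bA_tW_t\|_\infty\le\zeta_t\max W_t$ for some stochastic matrix $\tilde\bA_t\ge\beta\bA_t$. Then, for $p\in\{1,4\}$,
\[
\|\varrho(W_t)\|_{L^p}\le Ce^{-ct}+C\sum_{k<t}e^{-c(t-k)}\|\zeta_k\|_{L^p}.
\]
In particular, for $W_t=\Pi_t\one$, and for $W_t=\bP_t(B)$ with $B$ of positive measure,
\begin{equation}\label{eq:dis}
\|\varrho(W_t)\|_{L^4}\le C\eta+Ce^{-ct}.
\end{equation}
\end{lemma}
\begin{proof} This is proved in Appendix A. \end{proof}

\begin{lemma}\label{lem:growth}
For some $z>0$ we have $\sup_t\EE(S_t^+/S_t)^z<\infty$, and $t^{-1}\log S_t\to\lambda$ almost surely and in mean. If $h\le1$, then
\begin{equation}\label{eq:jensen}
\lambda\ge h\sum_{i,j}q_iP_{i,j}(v_i+v_j)\alpha_i\sC_i>0 .
\end{equation}
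If all $\alpha_i=1/2$, then with $\kappa=h/M$ and $\bar\sC=\sum_iq_i\sC_i$,
\begin{equation}\label{eq:expand}
\bigl|\lambda/\bar\sC-(2\kappa-\kappa^2)\bigr|\le C\max_i\theta_i .
\end{equation}
\end{lemma}
\begin{proof} This is proved in Appendix B. \end{proof}

To turn the growth of the density into a distance, we fix $\omega$ and vary the target. A \emph{cell} at time $t$ is a class of targets that produce the same transcript. By induction on $t$, the cell of $X^*$ consists of the points $x$ with $s_k(x)=s_k(X^*)$ for all $k<t$. It is thus an interval, and $\bp_t(x)=\Pi_t\bp_0(x)$ on it. Since beliefs have mass one, Assumption \ref{as:4} gives
\begin{equation}\label{eq:cell}
p_{i,t}\ge\underline pS_t\ \text{ on the cell of }X^*,\qquad \text{length of the cell}\le1/(\underline pS_t).
\end{equation}
Let $K_t=K_t(\omega)$ be the number of cells. By (\ref{eq:cell}), $K_t\ge\underline pS_t$. The next lemma gives the matching upper bound.

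\begin{lemma}\label{lem:cells}
Let Assumption \ref{as:4} hold and let $\lambda>0$. Then $\sup_t\EE(K_t/S_t)^z<\infty$ for some $z\in(0,1]$. Consequently, if $X^*$ is uniform and $E_t$ is a set of at most $2K_t$ points determined by $\omega$, then
\begin{equation}\label{eq:anti}
\PP\bigl(\operatorname{dist}(X^*,E_t)\le r/S_t\bigr)\le C'r^z\qquad(r>0).
\end{equation}
\end{lemma}
\begin{proof} This is proved in Appendix C. \end{proof}

Our first theorem covers the algorithm of \cite{T} for all of its parameter values.

\begin{theorem}[Exact exponent]\label{thm:exact}
Let Assumption \ref{as:4} hold, and let $h\le1$ or, more generally, $\lambda>0$.
\begin{enumerate}
\item[(a)] Let $\tilde X_t$ be any sequence of estimators based on the transcript at time $t$. For almost every target, almost surely, and for all large $t$,
\[
|\tilde X_t-X^*|\ge t^{-C'}/S_t=e^{-\lambda t+o(t)} .
\]
\item[(b)] For every $i\in\mathcal I_1$ and almost every target, almost surely,
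\[
\lim_{t\to\infty}t^{-1}\log|X^\sharp_{i,t}-X^*|=-\lambda .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Given $\omega$, the estimator $\tilde X_t$ takes at most $K_t$ values. Part (a) follows from (\ref{eq:anti}) with $r=t^{-2/z}$, the Borel--Cantelli lemma and Fubini's theorem. Part (b) is proved in Appendix D.
\end{proof}

The agents outside $\mathcal I_1$ obtain the same exponent if each pair also passes on the most recent estimate of one fixed informative agent $r$. Indeed, by Proposition \ref{prop} the last $r$-sweep before time $t$ is almost surely only $O(\log t)$ steps old.

We turn to the beliefs themselves. Define the \emph{step size}
\[
\delta=h\,(\max_i\alpha_i)(\max_i\theta_i).
\]
For $0<b<X^*$, put $L_t=\bP_t([0,b])$ and $H_t=\bP_t((b,X^*])$, so that $U_t=L_t+H_t$. Let $y_t=L_t/H_t$ be the vector of odds, formed entrywise.

\begin{lemma}\label{lem:drift}
There is $\delta_0=\delta_0(M,\beta)>0$ with the following property. If $\delta\le\delta_0$, there are $\nu\in(0,1]$, $z\in(0,1/4]$ and $T\ge1$, not depending on the priors, $b$ or $X^*$, such that
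\[
\Psi_t=\log\max y_t-\nu\log\min U_t
\qquad\text{satisfies}\qquad
\EE[e^{z\Psi_{t+T}}\mid\cF_t]\le e^{-z/2}e^{z\Psi_t}.
\]
Moreover, $\Psi_{t+1}\le\Psi_t+C$.
\end{lemma}
\begin{proof} This is proved in Appendix E. \end{proof}

By (\ref{eq:jensen}) and (\ref{eq:expand}), we may decrease $\delta_0$ so that $\delta\le\delta_0$ also implies $\lambda>0$.

\begin{theorem}[Exponential consensus and consistency]\label{thm:beliefs}
Let $\delta\le\delta_0$ and $i\in\mathcal N$.
\begin{enumerate}
\item[(a)] For all positive priors, every target and every $b\in[0,1]\setminus\{X^*\}$,
\begin{equation}\label{eq:main}
\EE\bigl|F_{i,t}(b)-I(b>X^*)\bigr|\le\frac{C'e^{-c't}}{\sqrt{\min\bP_0(J)}},
\end{equation}
where $J$ is the interval between $b$ and $X^*$. Hence $F_{i,t}(b)\to I(b>X^*)$ exponentially fast, almost surely.
\item[(b)] Under Assumption \ref{as:4}, $\EE|\hat X_{i,t}-X^*|+\EE|\check X_{i,t}-X^*|\le C'e^{-c't}$, uniformly in the target.
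\item[(c)] Under Assumption \ref{as:4}, for almost every target, almost surely,
\[
\log|\hat X_{i,t}-X^*|=-\log S_t+O(\log t)=-\lambda t+o(t).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $0<b<X^*$ we have $F_{i,t}(b)\le\min\{1,e^{\Psi_t}\}\le e^{z\Psi_t}$ and $e^{\Psi_0}\le(\min H_0)^{-2}$. Iterating Lemma \ref{lem:drift} gives (\ref{eq:main}). The case $X^*<b<1$ follows by reflection, since the proof of the lemma does not use the value of $s_t(X^*)$ when a query equals $X^*$. The cases $b=0,1$ are trivial. Markov's inequality and Borel--Cantelli give the almost sure statement.

(b) Both errors are at most $2\int|x-X^*|p_{i,t}(x)\,dx=2\int_0^1|F_{i,t}(b)-I(b>X^*)|\,db$. Integrate (\ref{eq:main}), using $\min\bP_0(J)\ge\underline p|b-X^*|$.

(c) The lower bound is Theorem \ref{thm:exact}(a). For the upper bound, take $z$ from Lemma \ref{lem:cells}, and let $b_s\le b_s'$ be the endpoints of the cell of $X^*$ at time $s$. Let $B_s\in\cF_s$ be the event that both are farther than $s^{-2/z}/S_s$ from $X^*$. By (\ref{eq:anti}), for almost every target, $B_s$ almost surely holds for all large $s$. On $B_s$, every agent gives mass at least $\underline ps^{-2/z}$ to each of $(b_s,X^*)$ and $(X^*,b_s')$. Apply (\ref{eq:main}) at $b_s$ and $b_s'$, with the beliefs at time $s$ as priors:
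\[
\PP\bigl(B_s,\ \hat X_{i,t}\notin[b_s,b_s']\bigr)\le C's^{1/z}e^{-c'(t-s)} .
\]
For $s=t-\lceil C''\log t\rceil$ with $C''$ large, this is summable in $t$. By (\ref{eq:cell}), eventually $|\hat X_{i,t}-X^*|\le1/(\underline pS_s)$. Finally, $S_t\le2^{t-s}S_s^+\le t^{C'}S_s$ eventually, by Lemma \ref{lem:growth} and Borel--Cantelli.
\end{proof}

The condition $\delta\le\delta_0$ can be met on any network by lowering $h$. It holds for the unmodified algorithm, $h=1$, whenever the $\epsilon_i$ are close enough to $1/2$. If $(P_{i,j})$ is irreducible, it also holds for $h=1$ and any given channels once the $\alpha_i$ are small. In that case $\beta$ need not depend on the weights, because $\bA_{i,j}\ge q_iP_{i,j}/2$ when $\alpha_i\le1/2$.

\section{Benefits and Limits of Collaboration}
The comparisons that \cite{T} makes by simulation can now be made analytically. Agent $i$ working alone on its own queries has exponent $q_i\sC_i$ per step \cite{SF}. No strategy with the same schedule, even a centralized one, has an exponent above $\bar\sC=\sum_iq_i\sC_i$. Indeed, its transcript has mutual information at most $t\bar\sC$ with a uniform target, and Fano's inequality applies (compare \cite{JFS,TSH14}).

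\begin{theorem}[Value of collaboration]\label{thm:value}
Let all $\alpha_i=1/2$ and let Assumption \ref{as:4} hold.
\begin{enumerate}
\item[(a)] If $h=1$, then $\bar\sC/M\le\lambda\le2\max_iq_i\sC_i$ on every network.
\item[(b)] If $h=M$ and $\max_i\theta_i\le c$, then the median of every agent has exponent $\lambda\ge(1-C\max_i\theta_i)\,\bar\sC$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $\bv=\one/M$, so the lower bound in (a) is (\ref{eq:jensen}). For $h=1$ we also have $\EE[\one^T\bG_t]=\one^T+\sum_iq_i\theta_i^2\be_i^T$. Hence $\EE S_t^+\le M(1+\max_iq_i\theta_i^2)^t$, and the upper bound follows from Jensen's inequality and $\theta_i^2\le2\sC_i$. Part (b) is Theorem \ref{thm:beliefs}(c) together with (\ref{eq:expand}) at $\kappa=1$.
\end{proof}

For unreliable agents, (\ref{eq:expand}) shows that changing $h$ from $1$ to $M$ multiplies the exponent by $M^2/(2M-1)+o(1)$, with no additional communication.

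Our last result shows that the hypothesis on $\delta$ cannot be dropped from Theorem \ref{thm:beliefs}. Let $V_t(b)=\max_iF_{i,t}(b)-\min_iF_{i,t}(b)$.

\begin{theorem}[Failure of consensus]\label{thm:counter}
There is a network of $22$ agents satisfying Assumptions \ref{as:1} and \ref{as:2}, with $h=1$, all $\alpha_i\in(0,1)$ and all $\epsilon_i\in(0,1/2)$, such that for all positive priors and all $0<b<X^*<b'<1$,
\[
\liminf_{n\to\infty}\frac1n\sum_{t<n}\PP\bigl(V_t(b)+V_t(b')\ge\tfrac1{10}\bigr)>0 .
\]
\end{theorem}
\begin{proof} This is proved in Appendix F. \end{proof}

On this network the distribution functions neither reach consensus nor all converge to the correct limit, even in probability. By Fatou's lemma the same holds for a uniformly distributed target. The dyadic estimates nevertheless converge at the rate given by Theorem \ref{thm:exact}.

\section{Conclusion}
One Lyapunov exponent gives the exact speed at which asynchronous decentralized bisection resolves its target. For small steps the agents' medians attain this speed, while for large steps the beliefs can fail to converge. We have not optimized $\delta_0$, and the counterexample uses widely separated rates and weights. We do not know whether the beliefs always converge when $h=1$, the weights are $1/2$ and the channels are identical.

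\appendices

\section{Proof of Lemma \ref{lem:dis}}
\begin{proof}
Consider $n\le M$ steps starting at time $t$, and let $Z$ be the sum of their $\zeta_k$. Let $E$ be the event that $n=M$ and the steps form an $r$-sweep, where $r$ is the first index maximizing $W_t$. We claim that
\begin{equation}\label{eq:block}
\varrho(W_{t+n})\le\bigl(1-\beta^{2M}I(E)\bigr)\varrho(W_t)+4Z .
\end{equation}
We may assume $Z<1/4$ and $\max W_t=1$. Then $W_{t+n}$ differs from $\tilde\bA_{t+n-1}\cdots\tilde\bA_tW_t$ by at most $\prod_k(1+\zeta_k)-1\le2Z$ in each entry. The matrix product is stochastic, and on $E$ its column $r$ is at least $\beta^{2M}$. Hence
\[
\max W_{t+n}\le1+2Z,\qquad \min W_{t+n}\ge1-\bigl(1-\beta^{2M}I(E)\bigr)\varrho(W_t)-2Z,
\]
which gives (\ref{eq:block}). For $n=M$, Proposition \ref{prop} bounds the $L^p$ norm of the first term on the right of (\ref{eq:block}) by $(1-\beta^{3M})^{1/p}\|\varrho(W_t)\|_{L^p}$. Iteration proves the lemma. For (\ref{eq:dis}), take $\tilde\bA_t=\bA_t$ and $\zeta_t=\eta$.
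\end{proof}

\section{Proof of Lemma \ref{lem:growth}}
\begin{proof}
Let $W_t=\Pi_t\one$. By (\ref{eq:sand}), one step multiplies $S_t^+/S_t$ by at most $1/\beta$, and after a sweep from a maximizing index this ratio is at most $\beta^{-2M}$. Each block of $M$ steps is such a sweep with conditional probability at least $\beta^M$. So $\log(S_t^+/S_t)$ has an exponential tail, uniformly in $t$. This gives the moment bound and the almost sure limit. Convergence in mean follows because $t^{-1}\log S_t$ is bounded.

For (\ref{eq:jensen}) we use the concavity argument of \cite{TSH15,T}. If $h\le1$, then
\[
\log W_{t+1}\ge\bA_t\log W_t+h\alpha_{i_t}\log(1+\theta_{i_t}N_t)(\be_{i_t}+\be_{j_t}).
\]
Multiply by $\bv^T$, take expectations using the independence of $\bA_t$ and $W_t$, and sum over $t$.

Now let all $\alpha_i=1/2$, and put $\bar W_t=\one^TW_t/M$ and $m_t=W_{i_t,t}/\bar W_t\le M$. Since $\bA_t$ is doubly stochastic, $\bar W_{t+1}=\bar W_t(1+\kappa\theta_{i_t}m_tN_t)$. We have $\kappa\theta_{i_t}m_t\le h\theta_{i_t}\le1-2\beta$ and $|m_t-1|\le M\varrho(W_t)$. By (\ref{eq:phi}), for $i=i_t$,
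\[
\bigl|\phi_i(\kappa\theta_im_t)-(2\kappa-\kappa^2)\sC_i\bigr|\le C\,\sC_i\bigl(\varrho(W_t)+\theta_i^2\bigr).
\]
Take expectations, noting that $i_t$ is independent of $W_t$. Averaging over $t$ and using (\ref{eq:dis}) gives (\ref{eq:expand}).
\end{proof}

\section{Proof of Lemma \ref{lem:cells}}
\begin{proof}
Since $\lambda>0$, Lemma \ref{lem:growth} provides $n$ with $\EE\log S_n>\log(n+1)$. The variable $\log S_n$ is bounded, so for all small $z>0$,
\[
\rho:=\EE\bigl[((n+1)/S_n)^z\bigr]<1 .
\]
Fix $\omega$, and write $U_t(x)$ for the vector $U_t$ when the target is $x$. On each cell at time $t$, the entries of $U_t(x)$ are nondecreasing with slope at most $\overline pS_t^+$. By (\ref{eq:U}), for $0\le k<n$,
\[
U_{i_{t+k},t+k}(x)=f_k(x)-w,\qquad f_k(x)=\be_{i_{t+k}}^T\bG_{t+k-1}\cdots\bG_tU_t(x).
\]
The offset $w$ is determined by the triples and the correct answers at steps $t,\dots,t+k-1$. It therefore lies in a finite set $\Theta$ that does not depend on $t$, $x$ or $\omega$. The essential point is that $f_k$ does not depend on those answers.

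Choose $\tau>0$ such that distinct elements of $\Theta$ are more than $2^n\tau$ apart. A grid of mesh $\tau/(\overline pS_t^+)$ cuts the cells into at most $K_t+\overline pS_t^+/\tau$ intervals. On such an interval $J$, each $f_k$ is nondecreasing and varies by at most $2^n\tau$. So for each $k$, at most one of the conditions
\[
f_k(x)\le\tfrac12+w,\qquad w\in\Theta,
\]
changes its truth value on $J$, and it does so once. These changes divide $J$ into at most $n+1$ intervals on which all the conditions are constant. The correct answer at step $t+k$ is $+1$ exactly when $U_{i_{t+k},t+k}(x)\le1/2$. By induction on $k$, the next $n$ answers are constant on each of these intervals. Hence
\[
K_{t+n}\le(n+1)\bigl(K_t+\overline pS_t^+/\tau\bigr).
\]
Also $S_{t+n}\ge S_tS_n'$, where $S_n'=\min(\bG_{t+n-1}\cdots\bG_t\one)$ is a copy of $S_n$ independent of $\cF_t$. For small $z\le1$, Lemma \ref{lem:growth} now gives
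\[
\EE(K_{t+n}/S_{t+n})^z\le\rho\bigl(\EE(K_t/S_t)^z+C'\bigr),
\]
so these moments are bounded. The probability in (\ref{eq:anti}) is at most $\EE\min\{1,4rK_t/S_t\}\le C'r^z$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}(b)}
\begin{proof}
Take $X^*$ uniform and include it in $\cF_0$. Fix $\varepsilon\in(0,1/2)$ and put $r_t=e^{-(1-2\varepsilon)\lambda t}$. Below, ``eventually'' means almost surely for all large $t$.

We first show that, eventually, agent $i$ has placed at least $t^{3/4}$ queries in each of $[X^*-r_t,X^*)$ and $[X^*,X^*+r_t]$ before time $t$. Fix $j$ with $P_{i,j}>0$, and let $m=\lceil2\zeta\log t/\log(1+\eta_i)\rceil$. A \emph{run} at $s$ is the event $\omega_s=\dots=\omega_{s+m-1}=(i,j,1)$. Choose $\zeta>0$ so small that its probability $\rho_t$ is at least $t^{-1/8}$ for large $t$.

Call $s$ \emph{wide} if $X^*$ is farther than $s^{-\zeta}/S_s$ from both endpoints of its cell at time $s$. By (\ref{eq:anti}), $\sum_ss^{-1}\PP(s\text{ is not wide})<\infty$. By Kronecker's lemma, the wide times almost surely have density one.

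Suppose that a run starts at a wide time $s\le t-m$. By (\ref{eq:cell}), each of the two parts into which $X^*$ divides the cell has mass at least $\underline pt^{-\zeta}$ for every agent. As long as no query falls in a part, each step of the run multiplies the smaller of its masses at $i$ and $j$ by at least $1+\eta_i$. For large $t$ we have $\underline pt^{-\zeta}(1+\eta_i)^m>1$, so the run places a query in each part. By (\ref{eq:cell}), eventually all cells at times $s\ge(1-\varepsilon)t$ have length at most $r_t$.

Sum $I(s\text{ is wide})\,(I(\text{run at }s)-\rho_t)$ over $s\in[(1-\varepsilon)t,t-m]$ in one residue class modulo $m$. The terms are bounded martingale differences. By Azuma's inequality and Borel--Cantelli, all $m$ such sums are eventually at most $t^{2/3}$ in absolute value. Thus at least $\varepsilon t^{7/8}/2-mt^{2/3}$ wide times in this range start a run. A query belongs to at most $m$ runs, so the claim follows.

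Now consider the $2t$ halves of the dyadic intervals of depths $0,\dots,t-1$ that contain $X^*$. For such a half $J$, let $n^+$ and $n^-$ count the queries of agent $i$ in $J$ that are $\ge X^*$ and $<X^*$, respectively. Then $\Sigma(J)-\theta_i(n^+-n^-)$ is a sum of $t$ bounded martingale differences. So eventually, for all these $J$,
\[
\bigl|D(J)-2\theta_i\min\{n^+,n^-\}\bigr|\le t^{2/3}.
\]
A half that misses $X^*$ has score at most $t^{2/3}$. A half that contains $[X^*-r_t,X^*+r_t]$ has score at least $2\theta_it^{3/4}-t^{2/3}$, which is larger.

By Borel--Cantelli, almost every $X^*$ satisfies $\inf_{k\ge1}k^22^k\operatorname{dist}(X^*,2^{-k}\mathbb Z)>0$. Also $\lambda\le\log2$ by (\ref{eq:sand}), so $2^{-k}\ge t^3r_t$ implies $k\le t$. Hence the descent is eventually correct at all depths $k$ with $2^{-k}\ge t^3r_t$, and $|X^\sharp_{i,t}-X^*|\le2t^3r_t$. Let $\varepsilon\to0$ along a sequence and combine with part (a).
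\end{proof}

\section{Proof of Lemma \ref{lem:drift}}
\begin{proof}
The update factors lie in $[2\beta,2]$, so $\Psi_{t+1}\le\Psi_t+C$ for any $\nu\in(0,1]$. Since the priors are arbitrary, it suffices to prove the main inequality at $t=0$. We take $\delta$ small in terms of $(M,\beta)$. Sums run over $0\le t<T$, and $O(1)$ denotes a term bounded independently of $T$, the priors, $b$ and $X^*$. At step $t$ we write $(i,j)=(i_t,j_t)$.

Let $\sigma=\max_k\eta_k\theta_k$. Since $\eta_k\le M\theta_k$ and $\eta\le\delta$, we have $\eta^4\le M\delta\sigma\eta$. We collect error terms in
\[
\mathcal E=C\delta\sigma\eta T+O(1).
\]
Call $t$ \emph{good} if $\varrho(L_t)$ and $\varrho(H_t)$ are at most $1/10$, and \emph{bad} otherwise. At good times $\varrho(U_t)\le1/10$ too. By (\ref{eq:dis}) and Markov's inequality,
\begin{equation}\label{eq:bad}
\textstyle\sum_t\PP(t\text{ is bad})+T\,\PP(T\text{ is bad})\le\mathcal E .
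\end{equation}

\emph{Step 1: disagreement of the odds.}
Let $a_t$ and $a_t'$ be the averages of $s_t$ under $p_{i,t}$ over $[0,b]$ and $(b,X^*]$, and let $d_t=a_t-a_t'\le2$. Then $a_t=\mu(L_{i,t})/L_{i,t}\ge0$. If $U_{i,t}\le1/2$, then $d_t=0$. If $L_{i,t}\le1/2<U_{i,t}$, then $d_t=(2U_{i,t}-1)/H_{i,t}$. If $L_{i,t}>1/2$, then $d_t\ge1$. In all cases
\begin{equation}\label{eq:d}
d_t\ge\max\{0,2U_{i,t}-1\},\qquad\text{and $d_t>0$ implies $s_t(X^*)=-1$.}
\end{equation}
With $\tilde\alpha=\alpha_i(1+h\theta_ia_t'\xi_t)H_{i,t}/H_{i,t+1}$, the update gives
\[
y_{i,t+1}=y_{j,t+1}=\tilde\alpha y_{i,t}+(1-\tilde\alpha)y_{j,t}+\eta_id_t\xi_t\frac{H_{i,t}}{H_{i,t+1}}\,y_{i,t}.
\]
At a good time $H_{i,t+1}/\max H_t\in[0.8,1.1]$, so $\tilde\alpha\ge\beta\alpha_i$ and $1-\tilde\alpha\ge\beta(1-\alpha_i)$. Lemma \ref{lem:dis} applies to $y_t$ with $\zeta_t=2\eta_id_t+I(t\text{ is bad})$, and yields
\begin{equation}\label{eq:y}
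\textstyle\sum_t\EE\varrho(y_t)\le C\sum_t\EE[\eta_{i_t}d_t]+\mathcal E .
\end{equation}

\emph{Step 2: network averages.}
Define probability vectors backwards in time by $\pi_T=\bv$ and $\pi_t^T=\pi_{t+1}^T\bA_t$. This is an absolute probability sequence in the sense of Kolmogorov. Put $\bar L_t=\pi_t^TL_t$, and define $\bar H_t$ and $\bar U_t$ likewise. Let
\[
g_t=\eta_i(\pi_{i,t+1}+\pi_{j,t+1})=h\theta_i\pi_{i,t},\qquad \ell_t=L_{i,t}/\bar L_t,\qquad m_t=H_{i,t}/\bar H_t .
\]
Then
\[
\frac{\bar L_{t+1}}{\bar L_t}=1+g_ta_t\ell_t\xi_t,\qquad
\frac{\bar H_{t+1}}{\bar H_t}=1+g_ta_t'm_t\xi_t,\qquad
\frac{\bar U_{t+1}}{\bar U_t}=1+g_t\frac{\mu(U_{i,t})}{\bar U_t}\xi_t ,
\]
and all three ratios lie in $[2\beta,2]$. Clearly $g_t\le\eta_i$. Also $g_t\le\theta_i$ by Assumption \ref{as:3}, since in its second case $\pi_t=\one/M$. The vector $\pi_{t+1}$ is independent of $\cF_{t+1}$ and has mean $\bv$, so
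\begin{equation}\label{eq:g}
\EE[g_t\mid\cF_t,i_t,j_t]=\eta_i(v_i+v_j)\ge c\eta_i .
\end{equation}
For $|u|,|u'|\le\frac{10}9g_t$ and small $\delta$, integration of (\ref{eq:phi}) gives
\begin{align}
|\phi_i(u')-\phi_i(u)|&\le3\theta_i|u'-u|,\label{eq:lip}\\
\phi_i(u')-\phi_i(u)&\ge(u'-u)\bigl(\theta_i-\tfrac59g_t-C\theta_i\eta^2\bigr)\ge\tfrac13\theta_i(u'-u)\quad\text{if }u\le\min\{0,u'\}.\label{eq:mono}
\end{align}

\emph{Step 3: drift of $\Phi_t=\log(\bar L_t/\bar H_t)$.}
Condition on $\cF_t$ and on all pairs, past and future. Given these, $N_t$ still has mean $\theta_i$. With $s=s_t(X^*)$, the conditional mean of $\Phi_{t+1}-\Phi_t$ is
\[
\phi_i(sg_ta_t\ell_t)-\phi_i(sg_ta_t'm_t).
\]
At a good time $\ell_t,m_t\in[\frac9{10},\frac{10}9]$. Moreover $\ell_t/m_t=y_{i,t}/(\bar L_t/\bar H_t)$, and the denominator lies between $\min y_t$ and $\max y_t$. Hence $|\ell_t-m_t|\le C\varrho(y_t)$. Replace $\ell_t$ by $m_t$ using (\ref{eq:lip}), and then apply (\ref{eq:d}) and (\ref{eq:mono}). This bounds the conditional mean by $-0.3\,\theta_ig_td_t+C\sigma\varrho(y_t)$. By (\ref{eq:bad}), (\ref{eq:y}) and (\ref{eq:g}),
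\[
\textstyle\EE[\Phi_T-\Phi_0]\le\sum_t\EE\bigl[\eta_{i_t}d_t(C_0\sigma-c_0\theta_{i_t})\bigr]+\mathcal E ,
\]
where $c_0,C_0$ depend only on $(M,\beta)$. An agent $k$ with $c_0\theta_k<2C_0\sigma$ has $\eta_k\le Ch\alpha_k\sigma\le C\delta\eta$, so its terms can be absorbed in $\mathcal E$. Therefore
\begin{equation}\label{eq:Phi}
\textstyle\EE[\Phi_T-\Phi_0]\le-\frac{c_0}2\sum_t\EE[\eta_{i_t}\theta_{i_t}d_t]+\mathcal E .
\end{equation}

\emph{Step 4: drift of $\log\bar U_t$.}
Let $Q_t=\PP(\max U_t\ge1/2)$. At a good time the conditional mean of $\log(\bar U_{t+1}/\bar U_t)$ is at least $-4\sigma$, by (\ref{eq:lip}). If in addition $\max U_t<1/2$, it equals $\phi_i(g_tU_{i,t}/\bar U_t)\ge0.3\,\theta_ig_t$. Using (\ref{eq:g}) and $q_k\ge\beta$, we find $\chi=\chi(M,\beta)>0$ with
\begin{equation}\label{eq:logU}
\textstyle\EE\log(\bar U_T/\bar U_0)\ge5\sigma\sum_t(\chi-Q_t)-\mathcal E .
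\end{equation}

\emph{Step 5: overshooting the median.}
By (\ref{eq:dis}) there is $C_1=C_1(M,\beta)$ with $\PP(\varrho(U_t)>C_1\eta)\le\chi/2+Ce^{-ct}/\eta$. So, with $u_0=\frac12-C_1\eta$,
\[
\PP(\min U_t\ge u_0)\ge Q_t-\chi/2-Ce^{-ct}/\eta .
\]
Choose $k$ with $\eta_k=\eta$ and $l$ with $P_{k,l}\ge1/M$, and let $n=\lceil4(C_1+1)\beta^{-M}\rceil$. With conditional probability at least $c$, the next $n$ steps use the pair $(k,l)$, the following $M$ steps form a $k$-sweep, and all these answers are $+1$.

For a given pair and answer, the first form of (\ref{eq:U}) is monotone in $U_t$, so we may compare with the start $u_0\one$. From that start, for small $\delta$, each of the first $n$ steps raises entries $k$ and $l$ by at least $\eta/4$. After the sweep, every entry is at least $u_0+\beta^Mn\eta/4\ge\frac12+\eta$. An agent attaining $\sigma$ is chosen next with probability at least $\beta$, and then $d_{t+n+M}\ge2\eta$ by (\ref{eq:d}). Thus (\ref{eq:Phi}) gives, for some $c_1=c_1(M,\beta)>0$,
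\begin{equation}\label{eq:Phi2}
\textstyle\EE[\Phi_T-\Phi_0]\le-c_1\sigma\eta\sum_t(Q_t-\chi/2)+\mathcal E .
\end{equation}

\emph{Step 6: conclusion.}
Let $\nu=c_1\eta/5$, which is at most $1$ for small $\delta$, and define
\[
Y=\Phi_T-\Phi_0-\nu\log(\bar U_T/\bar U_0)+1+C_2T\,I(T\text{ is bad}).
\]
We always have $\Psi_0\ge\Phi_0-\nu\log\bar U_0$. If $T$ is good, then $\Psi_T\le\Phi_T-\nu\log\bar U_T+1$. Hence, for large $C_2=C_2(M,\beta)$, we have $\Psi_T-\Psi_0\le Y$ and $|Y|\le CT$. The terms $Q_t$ in (\ref{eq:logU}) and (\ref{eq:Phi2}) cancel, leaving
\[
\EE Y\le-(c_1\chi/2-C\delta)\,\sigma\eta T+O(1).
\]
Choose $\delta_0$ to make the bracket positive, and then $T$ to make $\EE Y\le-1$. By Hoeffding's lemma, $\EE e^{zY}\le e^{-z+Cz^2T^2}\le e^{-z/2}$ for small $z$.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}
\begin{proof}
The network acts as a circuit. It detects which tail of a belief was favored by one noisy answer, amplifies that tail, and feeds the result back. In this appendix $C$ is an absolute constant. Fix a small absolute $\varepsilon>0$, and put $a=\varepsilon^2$, $w=1/100$ and $\gamma=(1-2w)/(1-w)$.

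\emph{Step 1: the network.}
Give each directed link $i\to j$ an independent Poisson clock, and let $q_iP_{i,j}$ be its share of the total rate. The successive ticks are then the i.i.d.\ steps of Algorithm \ref{alg}. We describe the network with some weights equal to $1$ and some $\theta_i$ equal to $0$. In the actual network these values are replaced by $1-\zeta$ and $\zeta$, where $\zeta>0$ is chosen last.

There are nine \emph{registers} $\sX_0,\dots,\sX_8$, with $\alpha=1$ and $\theta=0$, and thirteen \emph{workers}. Each worker has an input register and an output register. The link from the input to the worker has a large rate $r$, and a tick copies the belief of the input to the worker. A tick of the link from the worker to its output is a \emph{firing}. Gate $k$ writes to $\sX_k$ according to the second column of the table below, using the following workers.
\begin{itemize}
\item A query gate is one worker with $\alpha=1$. Gate 4 has $\theta=1/2$ and firing rate $\rho$. Gates 1, 3, 6 and 8 have $\theta=\theta'$, close to $1$. Gate 1 has rate $\rho^2$, and gates 3, 6 and 8 have rate $1$.
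\item A mixing gate $\kappa\sX_k+(1-\kappa)\sX_l$ consists of two workers with $\theta=0$ and $\alpha=a'$. Their inputs are $\sX_k$ and $\sX_l$, and their rates are $\kappa/a'$ and $(1-\kappa)/a'$.
\item Two feedback workers have $\theta=0$, $\alpha=a$ and output $\sX_0$. Their inputs are $\sX_1$ and $\sX_8$, and their rates are $(1-\varepsilon)\rho^3$ and $\varepsilon\rho^3$.
\end{itemize}
Every agent has an outgoing link, the graph is connected, and the actual weights lie in $(0,1)$. So Assumptions \ref{as:1} and \ref{as:2} hold.

\emph{Step 2: the ideal circuit.}
Summarize a belief by $L=F(b)$, $U=F(X^*)$ and $R=1-F(b')$. A Bayes update acts by the nondecreasing maps
\[
L\mapsto L+\theta\xi\mu(L),\qquad U\mapsto U+\theta\xi\mu(U),\qquad R\mapsto R-\theta\xi\mu(R).
\]
Thus lower bounds on $L$ and $R$ that are at most $1/2$ get multiplied by $1+\theta\xi$ and $1-\theta\xi$. The correct answer is $+1$ exactly when $U\le1/2$.

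Suppose that $\sX_0$ has summary $(L_0,\frac12,R_0)$ with $L_0,R_0\le1/5$, that $\theta'=1$, and that gate 1 receives the answer $+1$. Let $N$ be the noise at gate 4. Applying the gates in order gives:
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c|c}
k&\text{gate}&L/L_0\ge&U&R/R_0\ge\\\hline
1&\text{query }\sX_0&2&1&0\\
2&(1-w)\sX_0+w\sX_1&1+w&\frac{1+w}2&1-w\\
3&\text{query }\sX_2&0&w&2(1-w)\\
4&\text{query }\sX_3&0&w(1+\frac N2)&(1-w)(2-N)\\
5&\frac\gamma2\sX_1+(1-\frac\gamma2)\sX_4&\gamma&\frac12+\frac{wN}{4(1-w)}&1-\frac N2\\
6&\text{query }\sX_5&0&\frac{1-\gamma N}2&0\\
7&(1-w)\sX_5+w\sX_6&1-2w&\frac12-\frac{(2\gamma-1)wN}4&(1-w)(1-\frac N2)\\
8&\text{query }\sX_7&1.96\,I(N=1)&\text{not needed}&2.97\,I(N=-1)
\end{array}
\]
The answer $-1$ at gate 1 gives the mirror image, with $L$ and $R$ exchanged and $U$ replaced by $1-U$.

The inputs of gates 3, 4, 6 and 8 all have $U\ne1/2$. The computation therefore tolerates small additive errors in $U$ and small relative errors in the lower bounds, up to an absolute tolerance. Within that tolerance, $\sX_8$ satisfies
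\begin{equation}\label{eq:Z}
\max\{L/L_0,R/R_0\}\ge Z:=1.9\,I(N=1)+2.9\,I(N=-1).
\end{equation}
Since $\PP(N=-1)=1/4$, we have $\EE Z=2.15>2$.

\emph{Step 3: one epoch.}
The feedback firings divide time into \emph{epochs}. An epoch has type 1 or type 8 according to the worker that ends it, and type 8 has probability $\varepsilon$. Let $N$ be the noise at the last firing of gate 4 in the epoch, or an independent copy if there is none. The type, $N$ and the beliefs at the start of the epoch are independent.

Let $p$ be the density of $\sX_0$ at the start, with summary $(L_0,u,R_0)$. Call the epoch \emph{regular} if the final density of $\sX_0$ is at least $(1-a^2)((1-a)p+a\tilde p)$, for a density $\tilde p$ with the following property.
\begin{itemize}
\item For type 1, $\tilde p$ is the Bayes update, with parameter $\theta'$ and a correct answer, of some density $p'\ge(1-a^2)p$.
\item For type 8, $\tilde p$ satisfies (\ref{eq:Z}) provided that $|u-\frac12|\le2a$ and $L_0,R_0\le1/5$.
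\end{itemize}
We choose the remaining parameters so that an epoch is regular with probability at least $1-\varepsilon^2$, whatever the starting beliefs. The choices are made in the order below. Each discards an event of arbitrarily small probability that depends only on the clocks and noises.
\begin{enumerate}
\item Take $T$ large and then $\rho$ small. Gate 1 then fires in the epoch, its last firing precedes the last firing of gate 4 by at least $2T$, and the latter precedes the end by at least $4T$. Allot consecutive windows of length $T$ to gates 2 and 3 after the first of these two firings, and to gates 5 through 8 after the second. Each of gates 3, 6 and 8 fires in its window with probability $1-e^{-T}$.
\item Take $a'$ small. In the output of a mixing gate, consider the total weight $x$ contributed by the first worker since the window began. It has drift $\kappa-x$ and jumps of size at most $a'$ at rate $1/a'$. By Doob's and Gronwall's inequalities, as $a'\to0$ it converges in probability to $\kappa(1-e^{-\tau})$, uniformly for bounded elapsed times $\tau$. The same holds for the second worker with $1-\kappa$. So from the end of the window to the end of the epoch, the two weights are within $2e^{-T}$ of $\kappa$ and $1-\kappa$.
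\item Take $\theta'$ so close to $1$ that all answers at gates 1, 3, 6 and 8 in the epoch are correct.
\item Take $r$ so large that every worker is refreshed before the first firing and between any two successive firings in the epoch.
\item Take $\zeta$ small. Each step produces a density at least $(1-\zeta)^2$ times the one it would produce from the same beliefs and answer at $\zeta=0$. The number $n$ of steps in an epoch has finite mean, and its law does not depend on $\zeta$. So the accumulated effect is negligible. We also require $\zeta\,\EE n\le a^2$.
\end{enumerate}
The type 1 property follows directly. For type 8, argue by induction along the table. From the end of its window, or from its last firing in the case of gates 1 and 4, each register obeys its row within the tolerance of Step 2. This gives (\ref{eq:Z}).

\emph{Step 4: drift.}
Consider the two nonpositive functions
\[
\Gamma=\log\min\{u,\,1-u,\,\tfrac12-a\},\qquad \Lambda=\log(L_0R_0)
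\]
of the belief of $\sX_0$. Any epoch multiplies its density by at least $(1-a)(1-\zeta)^{2n}$. Each function therefore falls by at most $Ca+Cn\zeta$.

Take a regular epoch of type 1, and suppose by symmetry that the answer is $+1$. Then $p'$ gives mass at most $1/2$ to $[0,X^*]$, so $u\le\frac12+a^2$. Both $L_0$ and $u$ are multiplied by at least $(1-a^2)^2(1+a\theta')$, and $R_0$ by at least $(1-a^2)^2(1-a\theta')$. The new value of $1-u$ is at least $(1-a^2)(1-a)(1-u)\ge\frac12-a$. Hence
\[
\Delta\Gamma\ge\tfrac a2\,I\bigl(|u-\tfrac12|>2a\bigr),\qquad \Delta\Lambda\ge-Ca^2 .
\]
In a regular epoch of type 8 with $|u-\frac12|\le2a$ and $L_0,R_0\le1/5$,
\[
\Delta\Lambda\ge\log(1-a)+\log(1-a+aZ)-Ca^2\ge a(Z-2)-Ca^2 .
\]
At the start of epoch $k$, let
\[
f_k=\PP\bigl(|u-\tfrac12|>2a\bigr),\qquad e_k=\PP\bigl(|u-\tfrac12|\le2a,\ \max\{L_0,R_0\}>\tfrac15\bigr).
\]
Combining the cases and recalling that $a=\varepsilon^2$, we obtain
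\[
\EE\Delta\Gamma\ge a\,(f_k/2-C\varepsilon),\qquad
\EE\Delta\Lambda\ge a\varepsilon\,(0.15-Cf_k-Ce_k-C\varepsilon).
\]
Both functions start finite and stay nonpositive. The first inequality shows that the Ces\`aro averages of $f_k$ have upper limit at most $C\varepsilon$. For small $\varepsilon$, the second then shows that the Ces\`aro averages of $e_k$ have positive lower limit.

On the event defining $e_k$, we have $L_0,R_0\le\frac12+2a$, so $\mu(L_0)$ or $\mu(R_0)$ exceeds $1/5$. With a fixed positive probability, the next two steps refresh and fire the worker of gate 1. Its distribution function then differs from that of $\sX_0$ by at least $1/10$ at $b$ or at $b'$. The epochs have i.i.d.\ numbers of steps with finite mean, so the law of large numbers turns a positive frequency among epochs into a positive frequency among steps.
\end{proof}

\begin{thebibliography}{99}
\bibitem{T} T. Tsiligkaridis, ``Decentralized adaptive search using the noisy 20 questions framework in time-varying networks,'' arXiv:1511.03144. Journal version: \emph{Signal Processing}, vol.~142, pp.~330--339, 2018.
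\bibitem{H} M. Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, pp.~136--143, 1963.
\bibitem{BZ} M. V. Burnashev and K. Sh. Zigangirov, ``An interval estimation problem for controlled observations,'' \emph{Probl. Peredachi Inf.}, vol.~10, no.~3, pp.~51--61, 1974.
\bibitem{SF} O. Shayevitz and M. Feder, ``Optimal feedback communication via posterior matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~1186--1222, 2011.
\bibitem{WFH} R. Waeber, P. I. Frazier, and S. G. Henderson, ``Bisection search with noisy responses,'' \emph{SIAM J. Control Optim.}, vol.~51, pp.~2261--2279, 2013.
\bibitem{WCX} G. Wang, Y. Cheng, and H. Xu, ``Probabilistic bisection algorithm provably achieves exponential convergence,'' in \emph{Proc. ICML}, 2026.
\bibitem{JFS} B. Jedynak, P. I. Frazier, and R. Sznitman, ``Twenty questions with noise: Bayes optimal policies for entropy loss,'' \emph{J. Appl. Probab.}, vol.~49, pp.~114--136, 2012.
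\bibitem{TSH14} T. Tsiligkaridis, B. M. Sadler, and A. O. Hero, ``Collaborative 20 questions for target localization,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~2233--2252, 2014.
\bibitem{TSH15} T. Tsiligkaridis, B. M. Sadler, and A. O. Hero, ``On decentralized estimation with active queries,'' \emph{IEEE Trans. Signal Process.}, vol.~63, pp.~2610--2622, 2015.
\bibitem{CTH} D. A. Casta\~n\'on, T. Tsiligkaridis, and A. O. Hero, ``Corrections to `On decentralized estimation with active queries','' \emph{IEEE Trans. Signal Process.}, vol.~65, pp.~4971--4972, 2017.
\bibitem{TT} A. Tsiligkaridis and T. Tsiligkaridis, ``Distributed probabilistic bisection search using social learning,'' in \emph{Proc. ICASSP}, 2017, pp.~4069--4073.
\bibitem{T26} T. Tsiligkaridis, ``Pathwise information certificates for decentralized adaptive sensing,'' arXiv:2610.10362, 2026.
\bibitem{JMT} A. Jadbabaie, P. Molavi, and A. Tahbaz-Salehi, ``Information heterogeneity and the speed of learning in social networks,'' Columbia Business School Research Paper, 2013.
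\bibitem{KITS} M. Kayaalp, Y. Inan, E. Telatar, and A. H. Sayed, ``On the arithmetic and geometric fusion of beliefs for distributed inference,'' arXiv:2204.13741.
\bibitem{MS} M. Misiurewicz and W. Szlenk, ``Entropy of piecewise monotone mappings,'' \emph{Ast\'erisque}, no.~50, pp.~299--310, 1977.
\bibitem{KR} B. Kruglikov and M. Rypdal, ``Entropy via multiplicity,'' arXiv:math/0505019.
\bibitem{BKMS} V. Bordignon, M. Kayaalp, V. Matta, and A. H. Sayed, ``Social learning with non-Bayesian local updates,'' in \emph{Proc. EUSIPCO}, 2023.
\bibitem{FK} H. Furstenberg and H. Kesten, ``Products of random matrices,'' \emph{Ann. Math. Statist.}, vol.~31, pp.~457--469, 1960.
\end{thebibliography}

\end{document}
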